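# Adversarial Influence Maximization: Minimax Regret and the Role of the Seed Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adversarial influence maximization, an adversary chooses the live edges of an $n$-vertex network in each of $T$ rounds. A learner picks $k$ seeds, earns the fraction of vertices they reach, and sees only what they reach. For one seed on an undirected network, Khim, Jog and Loh proved regret bounds of $\Omega(\sqrt T)$ and $O(\sqrt{nT})$. They left open the true rate, as well as lower bounds for several seeds and other topologies. We show that the rate is $\Theta(\sqrt{T\ln n})$ on every graph with a Hamiltonian path. For $k$ seeds, we give an algorithm with near-linear cost per round and approximation factor $1-(1-1/k)^k$, whose regret is at most $2\sqrt{T\ln(n/k)}$. A variant has regret $5\sqrt{nT}$ on directed networks. The earlier bound was $O(k\sqrt{nT})$ in both cases. We then show that competing with the exact optimum does carry a price in $k$. On undirected networks, regret $O(\sqrt{kT\ln(en/k)})$ is attainable. A construction from multiplicity codes shows that this is optimal up to a factor $k^{\varepsilon}$, for any fixed $\varepsilon>0$, once $n$ and $T$ are large enough.

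## 1 Introduction

Influence maximization [11] asks for a few seed vertices from which a contagion reaches as much of a network as possible. In its online version, the learner discovers how the contagion spreads by repeatedly choosing seeds and watching the result. Most guarantees for this version assume a fixed stochastic diffusion model with independent edges or thresholds [6, 14, 23, 24, 26].

Khim, Jog and Loh [12] removed that assumption by letting an adversary choose the live edges in each round. For one seed on the complete directed graph, they showed that the minimax regret is $\Theta(\sqrt{nT})$, as for $n$ unrelated bandit arms. For undirected graphs, their bounds are $\Omega(\sqrt T)$ and $O(\sqrt{nT})$. For $k$ seeds, they run $k$ bandit learners and obtain $(1-1/e)$-regret $O(k\sqrt{nT})$. They ask whether feedback makes the undirected game easier than a standard bandit problem. They also ask for lower bounds with several seeds and beyond complete graphs.

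A reason to expect better dependence on $k$ comes from a stochastic setting. For combinatorial logistic bandits, Liu et al. [15] obtain a leading regret term that does not depend on the number of triggered arms. They measure the reward's sensitivity to an arm relative to that arm's triggering probability and variance. The same quantities govern the estimation error, so they cancel before the sum over arms is taken. An adversary's outcomes have no variance to exploit, but the learner's own choice of seeds does. This suggests the following question:

*What is the minimax regret of adversarial influence maximization, and can a similar cancellation remove its dependence on the **network size** and the **seed budget**?*

### 1.1 Our Contributions

Table 1 lists our results. Throughout, $\alpha_k=1-(1-1/k)^k$, so that $\alpha_1=1$ and $\alpha_k>1-1/e$.

**Table 1.** Regret bounds, with rewards in $[0,1]$.

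| Network | Seeds | Factor | Earlier work [12] | This work |
|---|---|---|---|---|
| Undirected | $1$ | $1$ | $\Omega(\sqrt T)$, $O(\sqrt{nT})$ | $\Theta(\sqrt{T\ln n})$ (Theorems 1, 4)$^*$ |
| Undirected | $k$ | $\alpha_k$ | $O(k\sqrt{nT})^\dagger$ | $2\sqrt{T\ln(n/k)}$ (Theorem 1) |
| Directed | $k$ | $\alpha_k$ | $O(k\sqrt{nT})^\dagger$ | $5\sqrt{nT}$ (Theorem 2) |
| Undirected | $k$ | $1$ | – | $O(\sqrt{kT\ln(en/k)})$ (Theorem 3) |
| Undirected | $k$ | $1$ | – | $\Omega(\sqrt{k^{1-\varepsilon}T\ln(n/k)})$ (Theorem 5)$^\ddagger$ |

$^*$ For $T\ge\ln n$, on graphs with a Hamiltonian path. $^\dagger$ Stated for the factor $1-1/e$. $^\ddagger$ On the complete graph, for $\ln(n/k)\ge C_\varepsilon k^\varepsilon$ and $T\ge C_\varepsilon k\ln(n/k)$.

First, we give the VM-Greedy algorithm, which draws all its seeds from one distribution. The variance of its estimates is bounded by the gain of a uniformly random vertex. Uniform exploration earns exactly that gain, so the two terms cancel. For $k=1$ the resulting bound is optimal, which answers the main question of [12].

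Second, a different update rule gives $O(\sqrt{nT})$ regret on directed networks for every $k$. This result holds for all monotone submodular rewards with prefix feedback, including ranked bandits [20].

Third, we bound the exact regret on undirected networks by $O(\sqrt{kT\ln(en/k)})$. The bound has the same order as exponential weights with full information.

Finally, we prove lower bounds for several seeds. One holds on paths. The other embeds a locally decodable code in the game and shows that the exponent $1/2$ of $k$ cannot be lowered. When $k$ is polynomial in $n$, our bounds on the exact regret do not match; Section 6.2 describes this gap.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $f(v\mid S)=f(S\cup\{v\})-f(S)$. The uniform distributions on $V$ and on $S\subseteq V$ are $u$ and $u_S$. For a distribution $p$, we write $p(C)=\sum_{v\in C}p(v)$. The relative size of $C\subseteq V$ is $r_C=|C|/n$.

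## 2 Problem Setting

### 2.1 Adversarial Influence Maximization Model

**Network and adversary.** Fix a graph $G=(V,E)$ with $n$ vertices and a budget $1\le k<n$. In round $t$, the adversary chooses a set of live edges $E_t\subseteq E$. It may use the past, but not the learner's random choices in round $t$.

**Seeds and reward.** The learner chooses $v_{t,1},\dots,v_{t,k}\in V$, with repetition allowed. Let $S_t$ be the set of these vertices. The reward is $f_t(S_t)$, where $f_t(S)$ is the fraction of vertices reachable from $S$ along $E_t$, including $S$ itself.

**Feedback.** At the end of the round, the learner sees the set reached from each seed. The edge-level feedback of [12] determines these sets.

**Regret.** Define
$$
\mathrm{OPT}=\max_{|S|\le k}\mathbb E\sum_{t=1}^T f_t(S),\qquad
\mathrm{ALG}=\mathbb E\sum_{t=1}^T f_t(S_t),\qquad
\mathrm{Reg}_\alpha(T)=\alpha\,\mathrm{OPT}-\mathrm{ALG}.
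$$
The minimax regret $\mathrm{Reg}^*(G,k,T)$ is the infimum over learners of the supremum over adversaries of $\mathrm{Reg}_1(T)$. Our lower bounds use only oblivious adversaries. They hold even if the learner sees all of $E_t$ after each round.

### 2.2 Connections to Existing Models

**Comparison with feedback graphs.** On an undirected network, one seed reveals the reward of every vertex in its component. This is a feedback graph made of disjoint cliques. General bounds for feedback graphs [1, 7, 18] grow with the number of cliques, which can be $n$. We use an additional fact: a clique's reward equals its relative size.

**Comparison with combinatorial logistic bandits.** The cancellation in [15] concerns random outcomes drawn from a parametric model. Here a component plays the role of an arm, and it is triggered when a seed lands in it. Following [15], we seek bounds that do not grow with the action size, and the cancellation in Lemma 2 resembles theirs.

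**Overview of the technical challenges.** The gain of a vertex, summed over the $k$ greedy steps, can be of order $k$. A bound based on the range of the gains therefore depends on $k$. The lower bound faces the opposite difficulty. Large components are easily hit by random seeds, and small components limit the effect of any one seed. A hard instance must make many seeds matter jointly.

### 2.3 Key Conditions

Our efficient algorithms apply to any rewards that satisfy the following conditions.

**Condition 1 (Submodularity and prefix feedback).** Each $f_t:2^V\to[0,1]$ is monotone and submodular, with $f_t(\emptyset)=0$. The learner observes $f_t(\{v_{t,1},\dots,v_{t,j}\})$ for every $j\in[k]$.

**Condition 2 (Size-modulated blocks with coefficient $B$).** Along with $f_t$, the adversary fixes a partition $\Pi_t$ of $V$ into blocks such that:

1. $f_t(S)$ depends only on which blocks $S$ meets;
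2. $f_t(\{v\})\le B\,r_C$ for every block $C$ and every $v\in C$;
3. the block of each seed is revealed at the end of the round.

**Remark 1 (Intuition of Condition 2).** A uniformly random seed triggers $C$ with probability $r_C$. The condition says that blocks that are hard to find are also worth little.

**Remark 2 (Relationship between the conditions).** Under Condition 1, the partition into singletons satisfies Condition 2 with $B=n$.

## 3 Representative Applications

### 3.1 Influence Maximization on Undirected Networks

Let $\Pi_t$ consist of the connected components of $(V,E_t)$. Then
$$
f_t(S)=\sum_{C\in\Pi_t}r_C\,\mathbf 1\{S\cap C\neq\emptyset\}. \tag{1}
$$
Both conditions hold, with $B=1$.

### 3.2 Directed Networks and Ranked Bandits

On a directed network, $f_t$ is a coverage function, and the sets reached from the seeds determine all prefix values. So Condition 1 holds.

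It also holds for ranked bandits [20]. There, each user has an arbitrary set of relevant documents and clicks the first relevant one in a list of length $k$. The reward is one if there is a click. The click position determines all prefix values, and deleting repeated documents from the list loses none of this information.

## 4 VM-Greedy Algorithm and Regret Analysis under the Size-Modulated Condition

We first reduce the problem to linear optimization over one simplex. We then construct a variance-modulated (VM) estimator of the linear gains. In the next two subsections, we fix a round, condition on the past and on $(f_t,\Pi_t)$, and drop the index $t$.

### 4.1 Weighted Marginal Gains

Draw $v_1,\dots,v_k$ independently from a distribution $p$ with full support. Put $S^j=\{v_1,\dots,v_j\}$, $S^0=\emptyset$, and $w_j=(1-1/k)^{k-j}$, with $0^0=1$. Define
$$
g(v)=\sum_{j=1}^k w_j\,\mathbb E f(v\mid S^{j-1}).
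$$

**Lemma 1 (Greedy inequality).** Under Condition 1, every set $S$ of size $k$ satisfies
$$
\alpha_k f(S)-\mathbb E f(S^k)\le\langle g,u_S-p\rangle .
$$
Moreover, $\langle g,p\rangle\le \mathbb E f(S^k)$.

### 4.2 Variance-Modulated Estimator

For $v$ in a block $C$, define
$$
\hat g(v)=\frac1{p(C)}\sum_{j=1}^k w_j\,f(v_j\mid S^{j-1})\,\mathbf 1\{v_j\in C\}. \tag{2}
$$
This is zero on blocks that contain no seed, so the feedback suffices to compute it.

**Lemma 2 (Variance modulation).** Under Conditions 1 and 2, for $v\in C$,
$$
\mathbb E\hat g(v)=g(v),\qquad
0\le\hat g(v)\le\frac{B r_C}{p(C)},\qquad
\mathbb E\hat g(v)^2\le\frac{B r_C}{p(C)}\,g(v).
$$
Consequently, $\sum_v p(v)\,\mathbb E\hat g(v)^2\le B\langle g,u\rangle$.

In the last inequality, the triggering probability $p(C)$ has cancelled. Neither the number of blocks nor the number of seeds remains. Both lemmas are proved in Appendix C.1.

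### 4.3 Algorithm and Regret Bound

> **Algorithm 1: VM-Greedy**
>
> **Input:** $\gamma\in(0,1)$ and $B$. Set $\eta=\gamma/B$ and $x_1=u$.
>
> For $t=1,\dots,T$:
> 1. Set $p_t=(1-\gamma)x_t+\gamma u$.
> 2. Draw $k$ seeds independently from $p_t$ and play them.
> 3. Compute $\hat g_t$ by (2).
> 4. Set $x_{t+1}(v)\propto x_t(v)\exp(\eta\hat g_t(v))$.

**Theorem 1.** Under Conditions 1 and 2, Algorithm 1 satisfies
$$
\mathrm{ALG}\ge(1-\gamma)\,\alpha_k\,\mathrm{OPT}-\frac{B\ln(n/k)}{\gamma}.
$$
For a suitable $\gamma$, this gives $\mathrm{Reg}_{\alpha_k}(T)\le2\sqrt{BT\ln(n/k)}$.

**Discussion.** On every undirected network, the regret is at most $2\sqrt{T\ln(n/k)}$. The algorithm does not need to know $E$, and each round takes $O(n+k\log n)$ arithmetic operations.

We state the result with $\alpha_k$ because the factor $1-1/e$ has slack: $\alpha_k\ge1-1/e+1/(8k)$ (Appendix B). Taking $\gamma=1/(8k)$ gives $\mathrm{Reg}_{1-1/e}(T)\le8Bk\ln(n/k)$ for all $T$. For $k\ge2$, we do not claim that our $\alpha_k$-regret bounds are optimal.

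*Proof idea.* By Lemma 2, the second-order term of exponential weights is at most $\gamma\langle g_t,u\rangle$ per round. The uniform part of $p_t$ earns the same amount. After cancelling, Lemma 1 converts the linear guarantee into the stated one. The proof is in Appendix C.2.

## 5 Regret Analysis for Directed Networks and General Submodular Rewards

With $B=n$, Theorem 1 has a logarithmic factor that can be removed using the Tsallis regularizer [2].

> **Algorithm 2: VM-Greedy with a Tsallis update**
>
> **Input:** $\gamma\in(0,1/2]$. Run Algorithm 1 with singleton blocks and $\eta=\gamma/\sqrt n$. Replace step 4 by
> $$x_{t+1}(v)=\big(x_t(v)^{-1/2}-\eta\hat g_t(v)+\nu_t\big)^{-2},$$
> where $\nu_t\ge0$ makes the entries sum to one.

**Theorem 2.** Under Condition 1, Algorithm 2 is well defined and satisfies
$$
\mathrm{ALG}\ge(1-3\gamma)\,\alpha_k\,\mathrm{OPT}-\frac{2n}{\gamma}.
$$
For a suitable $\gamma$, this gives $\mathrm{Reg}_{\alpha_k}(T)\le5\sqrt{nT}$.

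**Discussion.** The bound for $k$ seeds has the same order as the optimal bound for one seed [12]. It also improves the $O(k\sqrt{nT\ln n})$ guarantee for ranked bandits in [20]. The extra cost over Algorithm 1 is a one-dimensional search for $\nu_t$.

*Proof idea.* The second-order term is now governed by $\sum_v\sqrt{x_t(v)}\,g_t(v)$. This is at most $\frac{\sqrt n}{2}\langle g_t,x_t+u\rangle$. Exploration pays for the part involving $u$, and the learner's own reward bounds the other part. The proof is in Appendix C.3.

## 6 Exact Regret on Undirected Networks

### 6.1 Upper Bound

To compete with the exact optimum, we keep a distribution on the family $\mathcal S$ of all $k$-subsets of $V$. Let $U$ be uniform on $\mathcal S$. Write $I_C(S)=\mathbf 1\{S\cap C\ne\emptyset\}$.

> **Algorithm 3: VM-Exact**
>
> **Input:** $\gamma\in(0,1)$. Set $\eta=\gamma/2$ and $x_1=U$.
>
> For $t=1,\dots,T$:
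> 1. Play $S_t\sim p_t=(1-\gamma)x_t+\gamma U$.
> 2. With $P_t(C)=\mathbb E_{S\sim p_t}I_C(S)$, compute
> $$\hat f_t(S)=\sum_{C\in\Pi_t}\frac{r_C\,I_C(S)\,I_C(S_t)}{P_t(C)}.$$
> 3. Set $x_{t+1}(S)\propto x_t(S)\exp(\eta\hat f_t(S))$.

Only observed components contribute to step 2.

**Theorem 3.** On every undirected network, Algorithm 3 with a suitable $\gamma$ satisfies
$$
\mathrm{Reg}_1(T)\le 2\sqrt{3T\ln\tbinom nk}\le4\sqrt{kT\ln(en/k)}.
$$

**Discussion.** The algorithm takes $n^{O(k)}$ time per round. Its factor $\sqrt k$ comes entirely from the number of seed sets.

*Proof idea.* Apply Jensen's inequality with the weights $r_C$. The triggering probabilities then cancel, and the average second moment is at most $\sum_Cr_C=1$. The proof is in Appendix C.4.

### 6.2 Lower Bounds

**Theorem 4.** If $G$ is undirected, has a Hamiltonian path, and $n\ge6k$, then
$$
\mathrm{Reg}^*(G,k,T)\ge\frac1{140}\sqrt{T\min\{T,\ln(n/k)\}}.
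$$

Together with Theorems 1 and 3, this gives $\mathrm{Reg}^*=\Theta(\sqrt{T\ln n})$ for every fixed $k$, when $n\ge 6k$ and $T\ge\ln n$. The graphs covered include paths, grids and complete graphs. Some assumption on $G$ is needed, since the center of a star is always a best single seed.

To obtain growth in $k$, we use codes in the following form. A **parity code** with parameters $(M,N,N',q,\mathcal A)$ consists of a map $\mathrm{Enc}:\mathbb F_2^M\to\mathcal A^N$ and, for each $j\in[M]$:

- a family $\mathcal L_j$ of disjoint $q$-subsets of $[N]$ that covers at least $N'$ positions;
- functions $h_{j,x}:\mathcal A\to\mathbb F_2$ such that
$$
\sum_{x\in L}h_{j,x}(\mathrm{Enc}(\beta)_x)=\beta_j
\qquad\text{for all }\beta\in\mathbb F_2^M,\ L\in\mathcal L_j. \tag{3}
$$

**Lemma 3 (From codes to regret).** Suppose such a code exists with $q\ge2$, $N\le k$, $2k|\mathcal A|\le n$ and $(q+1)M\le T$. Then, on the complete graph $K_n$,
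$$
\mathrm{Reg}^*(K_n,k,T)\ge\frac{N'}{12k}\,2^{-q}\sqrt{\frac{MT}{q+1}}.
$$

**Theorem 5.**

(a) For every $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ with the following property. If $\ln(n/k)\ge C_\varepsilon k^\varepsilon$ and $T\ge C_\varepsilon k\ln(n/k)$, then
$$
\mathrm{Reg}^*(K_n,k,T)\ge c_\varepsilon\sqrt{k^{1-\varepsilon}\,T\ln(n/k)}.
$$

(b) There are absolute constants $c,k_0>0$ such that, if $k\ge k_0$ and $n,T\ge k\log_2k$, then
$$
\mathrm{Reg}^*(K_n,k,T)\ge k^{c/\ln\ln k}\sqrt T.
$$

**Discussion.** Part (a) shows that Theorem 3 is tight up to $k^{o(1)}$ whenever $k$ is polylogarithmic in $n$. Part (b) shows that no bound of the form $\sqrt T\,\mathrm{polylog}(n)$ holds for all $k$. Both parts contrast with Theorem 1, whose bound decreases with $k$.

When $k$ is polynomial in $n$, we leave a gap between $k^{c/\ln\ln k}$ and roughly $\sqrt k$. By Lemma 3, an upper bound of $k^{o(1)}\sqrt T$ at $n=4k$ would force binary parity codes with constant $q$ and $N'=\Omega(N)$ to have superpolynomial length. We know of no such coding bound for $q\ge3$.

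*Proof idea.* Theorem 4 runs a random binary search along each of $k$ subpaths. For Lemma 3, a set with one seed in each of $k$ groups spells out a word. Most rounds reward using every group. In the other rounds, components test random parities of the word. No seed set has an advantage in expectation, but in hindsight a codeword agrees with $M$ independent random signs. Multiplicity codes and Reed–Muller codes then give the two parts of Theorem 5. The proofs are in Appendix D.

## 7 Conclusion

For a fixed number of seeds, the minimax regret of undirected adversarial influence maximization is $\Theta(\sqrt{T\ln n})$ on every graph with a Hamiltonian path. Variance modulation removes the growth in $k$ at the greedy approximation factor, on both undirected and directed networks. For exact regret, the optimal exponent of $k$ is $1/2$ when $n$ is large. Determining the exact regret when $k$ is polynomial in $n$ remains open.

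## References

1. N. Alon, N. Cesa-Bianchi, C. Gentile, S. Mannor, Y. Mansour, O. Shamir. Nonstochastic multi-armed bandits with graph-structured feedback. *SIAM J. Comput.*, 2017.
2. J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
3. P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
4. S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
5. J. Briët, Z. Dvir, S. Gopi. Outlaw distributions and locally decodable codes. *Theory of Computing*, 2019.
6. W. Chen, Y. Wang, Y. Yuan, Q. Wang. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. *JMLR*, 2016.
7. K. Eldowa, E. Esposito, T. Cesari, N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. *NeurIPS*, 2023.
8. Y. Filmus, J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.
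9. N. Harvey, C. Liaw, T. Soma. Improved algorithms for online submodular maximization via first-order regret bounds. *NeurIPS*, 2020.
10. J. Katz, L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *STOC*, 2000.
11. D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.
12. J. Khim, V. Jog, P.-L. Loh. Adversarial influence maximization. *ISIT*, 2019. arXiv:1611.00350.
13. S. Kopparty, S. Saraf, S. Yekhanin. High-rate codes with sublinear-time decoding. *J. ACM*, 2014.
14. S. Li, F. Kong, K. Tang, Q. Li, W. Chen. Online influence maximization under linear threshold model. *NeurIPS*, 2020.
15. X. Liu, X. Dai, X. Wang, M. Hajiesmaili, J. C. S. Lui. Combinatorial logistic bandits. arXiv:2410.17075, 2024.
16. X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui, W. Chen. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. *NeurIPS*, 2022.
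17. G. Lugosi, G. Neu, J. Olkhovskaya. Learning to maximize global influence from local observations. arXiv:2109.11909, 2021.
18. S. Mannor, O. Shamir. From bandits to experts: On the value of side-observations. *NeurIPS*, 2011.
19. N. Merlis, S. Mannor. Batch-size independent regret bounds for the combinatorial multi-armed bandit problem. *COLT*, 2019.
20. F. Radlinski, R. Kleinberg, T. Joachims. Learning diverse rankings with multi-armed bandits. *ICML*, 2008.
21. M. Simchowitz, K. Jamieson, B. Recht. Best-of-K bandits. *COLT*, 2016.
22. M. Streeter, D. Golovin. An online algorithm for maximizing submodular functions. *NeurIPS*, 2008.
23. Q. Wang, W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NeurIPS*, 2017.
24. Z. Wen, B. Kveton, M. Valko, S. Vaswani. Online influence maximization under independent cascade model with semi-bandit feedback. *NeurIPS*, 2017.
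25. D. Woodruff, S. Yekhanin. A geometric approach to information-theoretic private information retrieval. *SIAM J. Comput.*, 2007.
26. Z. Zhang, W. Chen, X. Sun, J. Zhang. Online influence maximization under the independent cascade model with node-level feedback. arXiv:2109.06077.

## Appendix

Appendix A discusses related work, and Appendix B collects elementary facts. Appendices C and D prove the upper and lower bounds.

## A Extended Related Works

**Online influence maximization.** Stochastic diffusion has been studied with edge-level feedback [6, 23, 24], node-level feedback [14, 26], and local observations of random graphs [17]. The closest work to ours is [12], which introduced the adversarial game and the questions addressed here.

**Variance-modulated combinatorial bandits.** Modulation by triggering probabilities is due to [23], and modulation by variance to [19]. They were combined in [16] and brought to logistic outcomes in [15]. Lemma 2 is an adversarial counterpart of that approach.

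**Online submodular maximization and side observations.** The algorithms of [12, 20, 22] use one learner per greedy step. The weights $w_j$ come from the usual greedy recursion. Optimizing a single reweighted objective is in the spirit of [8, 9]. Gain estimates with uniform exploration go back to Exp3 [3], and dividing by an observation probability is standard for feedback graphs [1, 18].

**Lower bounds and codes.** Theorem 4 adapts the phased argument of [4]. Parity constructions for rewards that take an OR of outcomes appear in [21]. Parity codes are a form of the smooth codes of [10], whose connection to suprema of random processes is developed in [5]. The codes in Appendix D.3 are the known derivative-based codes of [13, 25]. Our contribution there is the reduction in Lemma 3.

## B Notations and Preliminaries

**Lemma 4 (Exponential weights).** Let $x_{t+1}(i)\propto x_t(i)e^{\eta y_t(i)}$, where $0\le\eta y_t(i)\le1$. For every distribution $z$,
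$$
\sum_t\langle y_t,z-x_t\rangle\le\frac{\mathrm{KL}(z\|x_1)}{\eta}+\eta\sum_t\sum_ix_t(i)y_t(i)^2.
$$

*Proof.* Let $W=\sum_ix_1(i)\exp(\eta\sum_ty_t(i))$. Jensen's inequality gives $\ln W\ge\eta\sum_t\langle y_t,z\rangle-\mathrm{KL}(z\|x_1)$. Also $\ln W=\sum_t\ln\sum_ix_t(i)e^{\eta y_t(i)}$. Bound each term using $e^a\le1+a+a^2$ on $[0,1]$ and $\ln(1+a)\le a$. ∎

**Lemma 5 (Random signs).** Let $Z$ be a sum of $\tau$ independent variables, each equal to $+1$ and $-1$ with probability $\rho/2$ apiece, and to $0$ otherwise. If $\rho\tau\ge1$, then $\mathbb E|Z|\ge\sqrt{\rho\tau}/2$.

*Proof.* We have $\mathbb EZ^2=\rho\tau$ and $\mathbb EZ^4\le\rho\tau+3(\rho\tau)^2\le4(\rho\tau)^2$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$. ∎

The inequality for $\alpha_k$ used in Section 4.3 follows from $(1-1/k)^k\le e^{-1-1/(2k)}$:
$$
\alpha_k-(1-1/e)\ge e^{-1}\big(1-e^{-1/(2k)}\big)\ge\frac3{8ek}\ge\frac1{8k}.
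$$

## C Regret Upper Bounds

### C.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Put $F_j=\mathbb Ef(S^j)$ and $m_j(v)=\mathbb Ef(v\mid S^{j-1})$. Since $v_j$ is independent of $S^{j-1}$, we have $F_j-F_{j-1}=\langle m_j,p\rangle$. Monotonicity and submodularity give $\langle m_j,u_S\rangle\ge(f(S)-F_{j-1})/k$. Therefore
$$
f(S)-F_j\le\Big(1-\frac1k\Big)(f(S)-F_{j-1})+\langle m_j,u_S-p\rangle.
$$
Unrolling from $F_0=0$ gives
$$
f(S)-F_k\le(1-1/k)^kf(S)+\langle g,u_S-p\rangle,
$$
which is the first claim. For the second, $\langle g,p\rangle=\sum_jw_j(F_j-F_{j-1})\le F_k$. ∎

*Proof of Lemma 2.* Given $S^{j-1}$, the event $v_j\in C$ has probability $p(C)$. On this event, $f(v_j\mid S^{j-1})=f(v\mid S^{j-1})$ by Condition 2. This proves unbiasedness.

Only the first seed in $C$ can have a nonzero marginal gain. That gain is at most $f(\{v\})\le Br_C$, and $w_j\le1$. This proves the range bound. Multiplying it by $\hat g(v)$ and taking expectations gives the second-moment bound.

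Finally, $g$ has a constant value $g_C$ on each block. Hence
$$
\sum_vp(v)\,\mathbb E\hat g(v)^2\le\sum_Cp(C)\frac{Br_C}{p(C)}g_C=B\langle g,u\rangle.\qquad∎
$$

### C.2 Regret Bound for Algorithm 1

By monotonicity, some set $S$ of size exactly $k$ attains $\mathrm{OPT}$. For a fixed distribution $z$, define
$$
\Lambda(z)=\mathbb E\sum_t\langle g_t,z\rangle,\qquad
\Lambda_x=\mathbb E\sum_t\langle g_t,x_t\rangle,\qquad
\Lambda_p=(1-\gamma)\Lambda_x+\gamma\Lambda(u).
$$
Summing Lemma 1 over the rounds gives
$$
\alpha_k\mathrm{OPT}-\mathrm{ALG}\le\Lambda(u_S)-\Lambda_p,\qquad \Lambda_p\le\mathrm{ALG}. \tag{4}
$$

*Proof of Theorem 1.* Since $p_t(C)\ge\gamma r_C$, Lemma 2 gives $\eta\hat g_t\le\eta B/\gamma=1$. Apply Lemma 4 with $z=u_S$, for which $\mathrm{KL}(u_S\|u)=\ln(n/k)$. Take expectations and multiply by $1-\gamma$. Using $(1-\gamma)x_t\le p_t$ and Lemma 2, we get
$$
(1-\gamma)(\Lambda(u_S)-\Lambda_x)\le\frac{\ln(n/k)}\eta+\eta B\Lambda(u)
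=\frac{B\ln(n/k)}\gamma+\gamma\Lambda(u).
$$
Thus $(1-\gamma)\Lambda(u_S)\le\Lambda_p+B\ln(n/k)/\gamma$. By (4),
$$
(1-\gamma)(\alpha_k\mathrm{OPT}-\mathrm{ALG})\le\gamma\Lambda_p+\frac{B\ln(n/k)}\gamma
\le\gamma\,\mathrm{ALG}+\frac{B\ln(n/k)}\gamma.
$$
Rearranging proves the first claim.

It follows that the regret is at most $\gamma T+B\ln(n/k)/\gamma$. Choose $\gamma=\sqrt{B\ln(n/k)/T}$. If this value is at least one, the claimed bound exceeds $T$ and holds trivially. ∎

### C.3 Regret Bound for Algorithm 2

*Proof of Theorem 2.* With singleton blocks, Lemma 2 gives $\hat g_t(v)\le1/p_t(v)$ and $\mathbb E\hat g_t(v)^2\le g_t(v)/p_t(v)$, where the expectation is conditional as in Section 4. By the AM–GM inequality, $p_t(v)\ge2\sqrt{\gamma(1-\gamma)x_t(v)/n}$. Hence
$$
\eta\hat g_t(v)\sqrt{x_t(v)}\le\frac12\sqrt{\frac\gamma{1-\gamma}}\le\frac12. \tag{5}
$$
All bases in the update are therefore positive for $\nu_t\ge0$. The entries sum to at least one at $\nu_t=0$, and the sum decreases continuously to zero. So the update is well defined.

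Let $\Psi(x)=-2\sum_v\sqrt{x(v)}$. Its Bregman divergence is
$$
D(z,x)=\sum_v\frac{\big(\sqrt{z(v)}-\sqrt{x(v)}\big)^2}{\sqrt{x(v)}},
$$
and $D(z,u)\le2\sqrt n$ for every distribution $z$. The update satisfies $\nabla\Psi(x_{t+1})-\nabla\Psi(x_t)=\eta\hat g_t-\nu_t\mathbf 1$. The three-point identity then gives
$$
\eta\langle\hat g_t,z-x_t\rangle=D(z,x_t)-D(z,x_{t+1})+\big[\eta\langle\hat g_t,x_{t+1}-x_t\rangle-D(x_{t+1},x_t)\big].
$$
Consider one coordinate of the bracket. Put $x=x_t(v)$, $a=\eta\hat g_t(v)$ and $\delta=\sqrt{x_{t+1}(v)}-\sqrt x$. Maximizing over $\delta$ and using (5), its contribution is
$$
2a\sqrt x\,\delta-(x^{-1/2}-a)\delta^2\le\frac{a^2x^{3/2}}{1-a\sqrt x}\le2a^2x^{3/2}.
$$
Next, $(1-\gamma)x_t\le p_t$ and $\sqrt x\le(\sqrt n\,x+1/\sqrt n)/2$ imply
$$
(1-\gamma)\sum_vx_t(v)^{3/2}\,\mathbb E\hat g_t(v)^2
\le\sum_v\sqrt{x_t(v)}\,g_t(v)\le\frac{\sqrt n}2\langle g_t,x_t+u\rangle.
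$$
Sum over $t$ with $z=u_S$, take expectations, and substitute $\eta=\gamma/\sqrt n$:
$$
(1-\gamma)(\Lambda(u_S)-\Lambda_x)\le\frac{2n}\gamma+\gamma\Lambda_x+\gamma\Lambda(u).
$$
Since $\gamma\le1/2$, we have $\Lambda_x\le2\Lambda_p$. Thus $(1-\gamma)\Lambda(u_S)\le(1+2\gamma)\Lambda_p+2n/\gamma$. Inequality (4) holds for this algorithm too, and gives
$$
(1-\gamma)\alpha_k\mathrm{OPT}\le(1+2\gamma)\mathrm{ALG}+\frac{2n}\gamma.
$$
The first claim follows from $(1-\gamma)/(1+2\gamma)\ge1-3\gamma$.

The regret is at most $3\gamma T+2n/\gamma$. For $\gamma=\sqrt{2n/(3T)}$, this equals $2\sqrt{6nT}\le5\sqrt{nT}$. If that value of $\gamma$ exceeds $1/2$, then $5\sqrt{nT}>T$ and the bound is trivial. ∎

### C.4 Regret Bound for Algorithm 3

*Proof of Theorem 3.* By (1), $\hat f_t(S)$ is an unbiased estimate of $f_t(S)$. A uniformly random $k$-set meets $C$ with probability at least
$$
1-(1-r_C)^k\ge\frac{kr_C}{1+kr_C}.
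$$
Therefore $r_C/P_t(C)\le(r_C+1/k)/\gamma$. At most $k$ components contribute to $\hat f_t(S)$, so $\hat f_t(S)\le2/\gamma=1/\eta$.

Since $\sum_Cr_C=1$, Jensen's inequality gives
$$
\hat f_t(S)^2\le\sum_C\frac{r_C\,I_C(S)\,I_C(S_t)}{P_t(C)^2}.
$$
When $S$ and $S_t$ are drawn independently from $p_t$, the right side has expectation one.

Apply Lemma 4 with $z$ concentrated on an optimal set. Using $(1-\gamma)x_t\le p_t$ in both the reward and the second moment, we obtain
$$
(1-\gamma)\mathrm{OPT}-\mathrm{ALG}\le\frac{\ln\binom nk}{\eta}+\eta T.
$$
Hence $\mathrm{Reg}_1(T)\le3\eta T+\ln\binom nk/\eta$. Choose $\eta=\sqrt{\ln\binom nk/(3T)}$. If $2\eta\ge1$, the claimed bound is trivial. ∎

## D Regret Lower Bounds

Each construction draws a random sequence of live-edge sets independently of the learner. We bound from below the expected difference between the best seed set in hindsight and the learner. Some fixed sequence then attains at least this value. Rounds left over after the construction have no live edges, and the learner cannot beat a set of $k$ distinct seeds in those rounds.

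### D.1 Proof of Theorem 4

Let $\ell$ be the largest power of two with $3k\ell\le n$. Then $\ell\ge2$ and $k\ell>n/6$. Choose $k$ disjoint subpaths of $3\ell$ vertices each. Within each subpath, maintain an interval $I$, initially its middle $\ell$ vertices.

Use $J=\min\{T,\log_2\ell\}$ phases, each of length $\tau=\lfloor T/J\rfloor\ge T/(2J)$. At the start of a phase, split $I$ into a left half $I_+$ and a right half $I_-$. Let $A_+$ be the interval of $\ell$ vertices ending at the right end of $I_+$. Let $A_-$ be the interval of $\ell$ vertices starting at the left end of $I_-$. These intervals are disjoint, lie in the subpath, and contain $I_+$ and $I_-$ respectively.

In each round, draw a uniform sign $\xi_t$. In every subpath, make exactly the path edges inside $A_{\xi_t}$ live. At the end of the phase, replace $I$ by the half whose sign occurred more often, breaking ties in favor of $I_+$.

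**The learner's reward.** Given the past, each vertex has expected component size at most $(\ell+1)/2$. By subadditivity, the learner earns at most $k(\ell+1)/(2n)$ per round in expectation.

**The reward in hindsight.** Choose one vertex from the final interval of each subpath. In a phase whose signs sum to $Z$, this set earns
$$
\frac kn\Big(\frac{\tau(\ell+1)}2+\frac{(\ell-1)|Z|}2\Big).
$$
By Lemma 5, the expected regret is at least
$$
\frac{k(\ell-1)}{2n}\cdot\frac{J\sqrt\tau}2\ge\frac{\sqrt{JT}}{48\sqrt2}.
$$
Finally, $\log_2\ell\ge\max\{1,\log_2(n/(6k))\}\ge\frac14\log_2(n/k)$. Thus $J\ge\frac14\min\{T,\ln(n/k)\}$, and $96\sqrt2<140$ completes the proof. ∎

### D.2 Proof of Lemma 3

**Vertices.** Put $b=2\lfloor n/(2k)\rfloor$, so that $b\ge2|\mathcal A|$ and $b\ge n/(2k)$. Form $k$ disjoint groups of $b$ vertices. Any remaining vertices are always isolated.

Identify the first $N$ groups with the code positions. Split each such group into pairs, and give each pair a symbol $a\in\mathcal A$ so that every symbol occurs. Label the two vertices of that pair $(a,0)$ and $(a,1)$. A *transversal* is a set with exactly one vertex from each of the $k$ groups.

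**Rounds.** Assign $\tau=\lfloor T/M\rfloor$ rounds to each index $j\in[M]$, and put $\rho=1/(q+1)$. Then $\rho\tau\ge1$ and $\tau\ge T/(2M)$. In each round, independently draw $\xi_t\in\{0,\pm1\}$ as in Lemma 5.

- If $\xi_t=0$, make each group a connected component.
- If $\xi_t\ne0$ and the round has index $j$, treat each $L\in\mathcal L_j$ independently. Draw $\omega\in\mathbb F_2^L$ uniformly subject to $(-1)^{\sum_x\omega_x}=-\xi_t$. Form one component from all vertices with label $(a,c)$ in a group $x\in L$ for which $h_{j,x}(a)+c\ne\omega_x$. Isolate every vertex not placed in such a component.

We call rounds of the second kind *code rounds*. Their nontrivial components have exactly $qb/2$ vertices. All these partitions can be realized in $K_n$.

**The learner's reward.** Condition only on a round being a code round. Then each vector $\omega$ is uniform on $\mathbb F_2^L$. A transversal misses the component of $L$ with probability $2^{-q}$. Each of its seeds in a covered group is isolated with probability $1/2$, and its other seeds are always isolated. So all transversals have the same expected reward in code rounds. They also have the same reward when $\xi_t=0$. Let $\mu_j$ be their overall expected reward in a round with index $j$.

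Now let $S$ be any set of at most $k$ seeds, and suppose it misses $i$ groups. It consists of a partial transversal and at most $i$ additional seeds. Extend the partial transversal to a full one.

When $\xi_t=0$, the set $S$ earns at least $i(b-1)/n$ less than this transversal. In a code round, it earns at most $iqb/(2n)$ more. Since $b\ge2$,
$$
(1-\rho)(b-1)=\rho q(b-1)\ge\rho qb/2.
$$
Thus every $S$ has expected reward at most $\mu_j$. The learner's expected total in the assigned rounds is at most $\tau\sum_j\mu_j$.

**The reward in hindsight.** Let $Z_j$ be the sum of $\xi_t$ over the rounds with index $j$. Choose $\beta\in\mathbb F_2^M$ such that $(-1)^{\beta_j}Z_j=|Z_j|$ for all $j$. Let $S^*$ be a transversal whose vertex in group $x\le N$ has label $(\mathrm{Enc}(\beta)_x,0)$. Choose it as a function of the $\xi_t$ alone.

Condition on all the $\xi_t$, and consider a code round with index $j$. The set $S^*$ misses the component of $L$ exactly when
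$$
\omega_x=h_{j,x}(\mathrm{Enc}(\beta)_x)\qquad\text{for all }x\in L.
$$
By (3), this vector has parity $\beta_j$. The probability of a miss is therefore
$$
2^{-q}\big(1-(-1)^{\beta_j}\xi_t\big).
$$
Since $q\ge2$, each individual $\omega_x$ is still uniform, so the expected number of isolated seeds is unchanged. The conditional reward of $S^*$ thus exceeds the common code-round mean by $\delta_j(-1)^{\beta_j}\xi_t$, where
$$
\delta_j=|\mathcal L_j|\,\frac{qb}{2n}\,2^{-q}\ge\frac{N'}{4k}\,2^{-q}.
$$
The expected total of $S^*$ is therefore $\tau\sum_j\mu_j+\sum_j\delta_j\,\mathbb E|Z_j|$. By Lemma 5, the expected regret is at least
$$
\frac{N'}{4k}\,2^{-q}\cdot\frac{M\sqrt{\rho\tau}}2
\ge\frac{N'}{8\sqrt2\,k}\,2^{-q}\sqrt{\frac{MT}{q+1}}.
$$
Since $8\sqrt2<12$, the lemma follows. ∎

### D.3 Proof of Theorem 5

We include the construction of the required codes [13, 25].

**Lemma 6 (Multiplicity codes).** Let $Q\ge4$ be a power of two, and let $m,s,R\ge1$ be integers. Put $\sigma=\binom{m+s-1}{m}$. Let $K$ be the number of monomials in $m$ variables with every exponent at most $Q-1$ and total degree less than $(Q-1)s$. There is a parity code with
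$$
M=KR,\qquad N=Q^m,\qquad N'=Q^m-1,\qquad q=Q-1,\qquad|\mathcal A|=Q^{\sigma R}.
$$

*Proof.* First take $R=1$. The stated monomials are linearly independent as functions on $\mathbb F_Q^m$. Hence there is a set $Y$ of $K$ points at which a polynomial in their span can take arbitrary prescribed values.

Given $\beta\in\mathbb F_2^Y$, choose such a polynomial $P$ with $P(y)=\beta_y$ for all $y\in Y$. The code positions are the points $x\in\mathbb F_Q^m$. The symbol at $x$ lists the $\sigma$ coefficients of degree less than $s$ in the polynomial $P(x+X)$.

For $y\in Y$, let $\mathcal L_y$ consist of the lines through $y$, each with $y$ removed. These sets have size $Q-1$ and partition the other positions.

Fix a direction $z$ for one such line, and put $\varphi(\lambda)=P(y+\lambda z)$. For each $\lambda_0\ne0$, the residue of $\varphi$ modulo $(\lambda-\lambda_0)^s$ is a linear function of the symbol at $y+\lambda_0z$. Since $\deg\varphi<(Q-1)s$, the Chinese remainder theorem recovers $\varphi$ linearly from these residues. In particular, $\beta_y=\varphi(0)$ is a sum of $\mathbb F_Q$-linear functions of the individual symbols. Applying an $\mathbb F_2$-linear map $\mathbb F_Q\to\mathbb F_2$ that sends $1$ to $1$ gives (3).

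For general $R$, encode $R$ messages separately and concatenate their symbols at each position. ∎

Take $m=\lfloor\log_Qk\rfloor\ge1$, so that $Q^m-1\ge k/(2Q)$. Lemmas 3 and 6 give
$$
\mathrm{Reg}^*(K_n,k,T)\ge\frac{2^{-Q}}{12Q}\sqrt{\frac{KRT}{Q}}
\qquad\text{if }2kQ^{\sigma R}\le n\text{ and }QKR\le T. \tag{6}
$$

*Proof of (a).* Put $d=\lceil2/\varepsilon\rceil$ and $Q=2^d$. If $k<Q$, then Theorem 4 suffices for large $C_\varepsilon$, because $Q$ depends only on $\varepsilon$.

Otherwise, take $s=m+1$. Every monomial with exponents at most $Q-1$ is then allowed, so
$$
K=Q^m>k/Q,\qquad \sigma=\binom{2m}{m}\le4^m\le k^\varepsilon.
$$
Choose
$$
R=\Big\lfloor\frac{\log_2(n/(2k))}{d\,k^\varepsilon}\Big\rfloor.
$$
For large $C_\varepsilon$, we have $R\ge1$ and $R\ge\log_2(n/k)/(4dk^\varepsilon)$. The choice of $R$ ensures $2kQ^{\sigma R}\le n$. Also $QKR\le Qk\log_2(n/k)\le T$ for large $C_\varepsilon$. Substituting into (6) proves (a).

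*Proof of (b).* Let $Q$ be the largest power of two with $Q^{16Q}\le k$. Then $2Q\le\log_2k$ for large $k$. Since $(2Q)^{32Q}>k$, we also have $Q\ge\ln k/(64\ln\ln k)$ and $Q\ge4$ for large $k$.

Take $s=R=1$, so that $\sigma=1$. Since $m\ge16Q$,
$$
16^{Q-2}\le K=\binom{m+Q-2}{Q-2}\le Q^m\le k.
$$
Both conditions in (6) follow from $n,T\ge k\log_2k$. Therefore
$$
\mathrm{Reg}^*(K_n,k,T)\ge\frac{2^Q}{192\,Q^{3/2}}\sqrt T\ge k^{c/\ln\ln k}\sqrt T
$$
for an absolute constant $c>0$ and all sufficiently large $k$. ∎
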